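# SHARP BOUNDS FOR SPLITTING AN OPERATOR INTO A DIFFERENTIABLE AND A LIPSCHITZ PART

Claude

*Autonomous unpublished manuscript*

Suppose that an operator can be made Fréchet differentiable at any one prescribed point by subtracting an $\varepsilon$-Lipschitz term. We ask whether a single Lipschitz term can do this at all points. For functions of one real variable with values in a separable space with the Radon–Nikodym property, every constant above $3\varepsilon$ suffices, and the factor 3 is sharp. In every dimension greater than one there may be no such term. For finite-dimensional domains and separable ranges we give a sharp bound when the singular set consists of finitely many uniform layers, and show that every modulus $w_1$ with $w_1(t)/t\to\infty$ at $0$ can be achieved.

## 1. INTRODUCTION

Consider an equation $P(x)=0$, where $P$ maps an open convex subset $E_3$ of a real Banach space $E_1$ into a real Banach space $E_2$. When $P$ is not differentiable, the Newton-like iteration

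$$z_{n+1}=z_n-A(z_n)^{-1}P(z_n),\qquad n\geqslant 0, \tag{1.1}$$

is usually analysed by means of a *splitting*

$$P=F+Q,\qquad F \text{ Fréchet differentiable on } E_3,\qquad \|Q(x)-Q(y)\|\leqslant w_1(\|x-y\|). \tag{1.2}$$

Zabrejko and Nguen [11] and Chen and Yamamoto [4] take $Q$ to be Lipschitz, and its Lipschitz constant enters their convergence conditions and error bounds. Argyros [1] allows a general modulus $w_1$, and ends by proposing to treat nondifferentiable operators in this way. His conditions on $F'$ are centred at the starting point and do not make $F'$ continuous elsewhere. This suggests asking which operators have a splitting when only differentiability is required of $F$, and how small $Q$ can be.

There is an obvious necessary condition. If $Q$ is $\varepsilon$-Lipschitz, then at each point $x$ some linear operator $A(x)$ satisfies

$$\|P(y)-P(z)-A(x)(y-z)\|\leqslant\varepsilon\|y-z\|+o(\|y-x\|+\|z-x\|). \tag{1.3}$$

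We determine how far (1.3) is from being sufficient. On the line the loss is a factor of exactly 3, and it disappears if $A(\cdot)$ is of the first Baire class. In the plane the loss is unbounded. As a consequence we find planar equations for which an iteration (1.1) converges locally at an arbitrarily good linear rate, although no splitting has a small Lipschitz part.

Condition (1.3) lies between two known ones. With $z=x$ it is essentially the $\varepsilon$-Fréchet differentiability of [8]. Without the last term it gives the strict estimators of [5]. Smooth approximation theorems such as those in [7] make the remainder of a Lipschitz map uniformly small, but do not make its Lipschitz constant small. We have not found the present question in the literature.

Our positive results use Whitney's partition of unity, Baire's category method and a lemma of Zahorski [12]. The planar example passes repeatedly from a segment to nearby segments of larger slope, an idea familiar from the work of Preiss [9] and of Doré and Maleva [6].

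## 2. SPLITTING RESULTS

Below, differentiable means Fréchet differentiable, and $U(x,r)$ is an open ball. For $A\in L(E_1,E_2)$ and $S\subset E_3$ put

$$\Delta_\varepsilon(A,S)=\sup_{y,z\in S}\big(\|P(y)-P(z)-A(y-z)\|-\varepsilon\|y-z\|\big).$$

Let $e(x,A)$ be the least $\varepsilon\geqslant0$ for which $\Delta_\varepsilon(A,U(x,r))=o(r)$ as $r\to0$, or $\infty$ if there is none. Define

$$e(P)=\sup_{x\in E_3}\inf_A e(x,A),\qquad d(P)=\inf\{\operatorname{Lip}Q : P-Q\text{ is differentiable on }E_3\}.$$

Then $e(P)\leqslant d(P)$, $\ e(x,B)\leqslant e(x,A)+\|A-B\|$, and

$$\limsup_{y\to x}\frac{\|P(y)-P(x)-A(y-x)\|}{\|y-x\|}\leqslant e(x,A). \tag{2.1}$$

In particular $P$ is continuous if $e(P)<\infty$.

An *$\varepsilon$-layer* is a locally closed set $S\subset E_3$, with operators $A(x)$ for $x\in S$, such that $\Delta_\varepsilon(A(x),U(x,r))/r\to0$ uniformly on compact subsets of $S$.

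A map is of the *first Baire class* if it is a pointwise limit of continuous maps. Its restriction to a nonempty relatively closed subset of $E_3$ then has a point of continuity. If $E_2$ has the *Radon–Nikodym property*, as reflexive spaces do, then Lipschitz functions from an interval into $E_2$ are differentiable almost everywhere and are the Bochner integrals of their derivatives [2, Chapter 5].

**THEOREM.** *Let $P\colon E_3\to E_2$. Assume:*

(i) *$E_1$ is finite dimensional and $E_2$ is separable;*

(ii) *$e(P)<\infty$.*

*Then:*

(1) *for each $x$, the number $\inf_Ae(x,A)$ is the infimum of $\operatorname{Lip}Q$ over all $Q$ such that $P-Q$ is differentiable at $x$;*

(2) *$P$ has a splitting (1.2) for every nondecreasing $w_1\geqslant 0$ with $w_1(t)/t\to\infty$ as $t\to0^+$;*

(3) *if $P$ is differentiable outside the union of $k$ disjoint $\varepsilon$-layers, then $d(P)\leqslant 2k\varepsilon$;*

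(4) *if $E_1=\mathbb R$ and $E_2$ has the Radon–Nikodym property, then*

$$d(P)=\inf\Big\{\sup_x e(x,A(x)) : A(\cdot)\text{ is of the first Baire class}\Big\}\leqslant 3e(P).$$

*These statements are sharp for every Banach space $E_2\neq\{0\}$:*

(5) *there is $P\colon\mathbb R\to E_2$ with $e(P)\leqslant1$ and $d(P)=\operatorname{Lip}P=3$;*

(6) *for every Banach space $E_1$ of dimension at least two, every $k\geqslant1$ and every $\theta>0$, there is $P\colon E_1\to E_2$, differentiable outside $k$ disjoint $1$-layers, with $2k-\theta\leqslant d(P)\leqslant\operatorname{Lip}P\leqslant2k$;*

(7) *for every such $E_1$ there is $P\colon E_1\to E_2$ with $e(P)\leqslant1$ which has no splitting with Lipschitz $Q$ on any neighbourhood of $0$.*

Two elementary facts will be used repeatedly.

- If the pointwise Lipschitz constant $\limsup_{y\to x}\|Q(y)-Q(x)\|/\|y-x\|$ is at most $L$ at every point of a convex set, then $Q$ is $L$-Lipschitz there.
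- Let $F$ be differentiable at $z$. If segments of a fixed direction $u$ shrink to $z$, and their lengths are at least a fixed multiple of their distances from $z$, then the slopes (difference quotients) of $F$ on them tend to $F'(z)u$.

We need three lemmas. The first removes the singularities of $P$ on a compact set.

**LEMMA 1.** *Assume* (i) *and* (ii). *Given $\varepsilon\geqslant0$ and $\eta>0$, there is $\delta=\delta(E_1,\varepsilon,\eta)>0$ with the following property. Let $K\subset E_3$ be compact, and suppose that for some $r_0>0$*

$$e(x,A(x))\leqslant\varepsilon,\qquad \Delta_\varepsilon(A(x),U(x,r))\leqslant\delta r\qquad(x\in K,\ 0<r\leqslant r_0). \tag{2.2}$$

(a) *There are maps $Q\colon E_1\to E_2$ of arbitrarily small supremum norm, differentiable off $K$, such that $\operatorname{Lip}Q\leqslant2\varepsilon+\eta$ and $P-Q$ is differentiable at each point of $K$.*

(b) *If $A(x)$ is constant, then on some ball about any given point of $K$ there is an $(\varepsilon+\eta)$-Lipschitz map $R$ such that $P-R$ is differentiable at each point of $K$ in the ball.*

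PROOF: Constants $C$ depend only on $E_1$ and $\varepsilon$. Fix a smooth probability density $\varphi$, supported in $U(0,1)$, which is a nonincreasing function of some Euclidean norm. Let $\varphi_s$ be its rescaling to radius $s$, and put $P_s=P*\varphi_s$. If $U(y,s)\subset S$ and $\Delta=\Delta_\varepsilon(A,S)$, then

$$\|P_s(y)-P(y)\|\leqslant\varepsilon s+\Delta,\qquad\|P_s'(y)-A\|\leqslant\varepsilon+C\Delta/s. \tag{2.3}$$

Since $\varphi$ is even we may take $A=0$, and the first estimate is then clear. For the second, let $\|u\|=1$ and write $P_s'(y)u=-\int P(y+z)\,\partial_u\varphi_s(z)\,dz$. On a line parallel to $u$ the sets $\{\varphi_s>\tau\}$ are intervals. The integral along this line equals the integral over $\tau$ of the increments of $P$ across these intervals. Its norm is therefore at most $\varepsilon\int\varphi_s+\frac12\Delta\int|\partial_u\varphi_s|$. Integrating over the lines gives (2.3).

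Let $\delta\leqslant1/7$, $\ 0<r\leqslant\min(\delta,r_0/3)$ and $V=\{y:\operatorname{dist}(y,K)<r\}$. Take a Whitney partition of unity $\{\psi_i\}$ on $E_1\setminus K$ (see [10, Chapter VI]). It is smooth and locally finite, $\psi_i$ is supported in $U(y_i,r_i)$ with $r_i=\operatorname{dist}(y_i,K)/4$, and $\sum r_i\|\psi_i'(y)\|\leqslant C$. Keep only those $i$ for which $U(y_i,r_i)$ meets $V$, so that $3r_i<r$. Put $S_i=U(y_i,2r_i)$ and

$$D_i=\inf\{\Delta_\varepsilon(A(x),S_i):x\in K,\ S_i\subset U(x,2r)\},\qquad s_i=\sqrt{r_i(D_i+r_i^2)}.$$

A point of $K$ nearest to $y_i$ shows that $D_i\leqslant6\delta r_i$. Hence $s_i\leqslant\sqrt{7\delta}\,r_i\leqslant r_i$. Choose $x_i\in K$ with $S_i\subset U(x_i,2r)$ and $\Delta_\varepsilon(A(x_i),S_i)\leqslant s_i^2/r_i$. By (2.3), on $U(y_i,r_i)$ we have

$$\|P_{s_i}-P\|\leqslant Cs_i,\qquad\|P_{s_i}'-A(x_i)\|\leqslant\varepsilon+C\sqrt\delta. \tag{2.4}$$

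Define $T=P$ on $K$ and $T=\sum\psi_iP_{s_i}$ on $V\setminus K$. Fix $x\in K$ and let $t=\|y-x\|<r$. If $\psi_i(y)\ne0$, then $3r_i\leqslant t$ and $S_i\subset U(x,2t)$. Thus $D_i\leqslant\Delta_\varepsilon(A(x),U(x,2t))=o(t)$, and $s_i=o(t)$ uniformly in these $i$. So $T-P$ has derivative zero at every point of $K$. On $V\setminus K$,

$$\Big\|T'-\sum\psi_iP_{s_i}'\Big\|=\Big\|\sum(P_{s_i}-P)\psi_i'\Big\|\leqslant C\sqrt\delta. \tag{2.5}$$

If $A(x)\equiv A$, then $R=T-A$ has pointwise Lipschitz constant at most $\varepsilon+C\sqrt\delta$ throughout $V$, by (2.1), (2.4) and (2.5). This proves (b) for small $\delta$.

For (a), put $s=\sqrt\delta\,r$. For $x\in K$, estimate (2.3) with $S=U(x,3r)$ gives

$$\|P_s-P\|\leqslant C\sqrt\delta\,r,\qquad\|P_s'-A(x)\|\leqslant\varepsilon+C\sqrt\delta\qquad\text{on }U(x,2r).$$

We apply this at the points of $K$ together with (2.1), and with $x=x_i$ together with (2.4) and (2.5). It follows that on $V$ the map $T-P_s$ has norm at most $C\sqrt\delta\,r$ and pointwise Lipschitz constant at most $2\varepsilon+C\sqrt\delta$.

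Let $\chi$ be smooth and supported in $V$, with $0\leqslant\chi\leqslant1$, $\ \chi=1$ near $K$ and $\|\chi'\|\leqslant C/r$. Then $Q=\chi(T-P_s)$ has the required properties when $\delta$ is small. Its supremum norm tends to zero with $r$. □

A *portion* of a set is a nonempty intersection of it with an open ball. We say that $P$ has property $H(\lambda)$ if every nonempty relatively closed $K\subset E_3$ has a portion on which $e(x,A)\leqslant\lambda$ for one fixed operator $A$.

**LEMMA 2.** *Assume* (i) *and* (ii).

(a) *$H(\lambda)$ holds if $\lambda>3e(P)$.*

(b) *$H(\lambda)$ holds if $\lambda>\sup_xe(x,A(x))$ for some $A(\cdot)$ of the first Baire class.*

(c) *Suppose that $H(\lambda)$ holds, $\delta>0$, and $K\subset E_3$ is nonempty and relatively closed. Then there is an open ball $B$ meeting $K$, with $\overline B\subset E_3$, such that $K\cap\overline B$ satisfies (2.2) with $\varepsilon=\lambda$ and constant $A(x)$.*

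PROOF: (a) Put $\varepsilon=\lambda/3$. Choose $A(x)$ from a fixed countable dense subset of $L(E_1,E_2)$ so that $e(x,A(x))<\varepsilon$. By (2.1) there is an integer $m(x)$ such that

$$\|P(y)-P(x)-A(x)(y-x)\|\leqslant\varepsilon\|y-x\|\qquad(y\in E_3,\ \|y-x\|<1/m(x)).$$

By Baire's theorem, the pair $(A(x),m(x))$ takes one value $(A,m)$ on a dense subset of some portion of $K$. By continuity of $P$, the displayed inequality holds with $(A,m)$ at every point $x$ of that portion. Comparing the two inequalities at $x$ gives $\|A(x)-A\|\leqslant2\varepsilon$. Hence $e(x,A)\leqslant3\varepsilon$.

(b) Take $A=A(x_0)$, where $x_0$ is a point of continuity of $A|_K$.

(c) In the portion given by $H(\lambda)$, consider the points $x$ such that $U(x,1/m)\subset E_3$ and $\Delta_\lambda(A,U(x,r))\leqslant\delta r$ for all $r\leqslant1/m$. These sets are relatively closed, because the balls are open, and they cover the portion. One of them contains a smaller portion. □

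The last lemma contains the planar construction. Give $\mathbb R^2$ the maximum norm, and put $\Sigma=[0,1]\times\{0\}$.

**LEMMA 3.** *Fix $0<\eta\leqslant1/2$. For each integer $k\geqslant0$ and each $t\in(0,1]$ there is a real Lipschitz function $f=f_{k,t}$ on $\mathbb R^2$, vanishing outside $[0,1]\times[0,t]$, such that:*

(a) *$-\eta\leqslant\partial_1f\leqslant2k$ and $|\partial_2f|\leqslant\eta$ almost everywhere;*

(b) *$f$ is smooth outside a compact union of $k$ disjoint $(1+2\eta)$-layers, the operator on the $j$th layer being $h\mapsto(2j-1)h_1$;*

(c) *if $z\in\Sigma$ and $F$ is differentiable on an open neighbourhood $V$ of $z$, then the supremum of the slopes of $f-F$ on horizontal segments in $V$ is at least $2k-\partial_1F(z)$.*

PROOF: Take $f_{0,t}=0$ and proceed by induction.

Choose a smooth function $b$, compactly supported in $(0,1)\times(1,2)$, with $-\eta\leqslant\partial_1b\leqslant2$ and $|\partial_2b|\leqslant\eta$, and with $\nabla b=(2,0)$ near some square $z_0+[0,\ell]^2$. For instance, take $b=g(x)\psi(y)$, where $\psi$ is a cutoff function, and $g$ has small amplitude, rises briefly with slope 2 and descends slowly. Choose $m_0$ with $2^{1-m_0}\leqslant t$, and put

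$$b_m(z)=b(z)+\ell f_{k-1,1/m}\Big(\frac{z-z_0}{\ell}\Big),\qquad f(z)=\sum_{m\geqslant m_0}\sum_{i=0}^{2^m-1}2^{-m}b_m\big(2^mz-(i,0)\big).$$

The terms are compactly supported in disjoint open squares, which accumulate only on $\Sigma$. Property (a) follows from the induction hypothesis.

Let $f^0$ be the same sum with $b$ in place of $b_m$. Then $f^0(x,y)-x$ is $(1+2\eta)$-Lipschitz. Since $|f_{k-1,1/m}|\leqslant\eta/m$, we have $f-f^0=o(|y|)$ as $y\to0$, uniformly in $x$. So $\Sigma$ is a $(1+2\eta)$-layer with operator $h\mapsto h_1$.

Near each inserted copy of $f_{k-1,1/m}$, the function $f$ equals that copy plus $2x$ plus a constant. Hence the $j$th layers of all the copies together form a layer with operator $h\mapsto(2j+1)h_1$. Indeed, their union is locally closed, and each compact subset of it meets only finitely many squares. This proves (b).

Let $z\in\Sigma$. For each large $m$, some copy of $f_{k-1,1/m}$ has its base segment in $V$, of length $\ell2^{-m}$ and within distance $2^{1-m}$ of $z$. The slopes of $F$ on these segments tend to $\partial_1F(z)$. By the mean value theorem the segments contain points $z_m$ with $\partial_1F(z_m)\to\partial_1F(z)$. Apply the induction hypothesis at $z_m$, after rescaling, to $F-2x$. The supremum in (c) is then at least $2(k-1)-(\partial_1F(z_m)-2)$. Let $m\to\infty$. □

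Since $f$ vanishes on the horizontal axis, we also have $\operatorname{Lip}(f-F)\geqslant|\partial_1F(z)|$. Adding this to (c), and using horizontal segments only, we obtain

$$\operatorname{Lip}\big((f_{k,t}-F)|_V\big)\geqslant k. \tag{2.6}$$

**PROOF OF THE THEOREM:**

**(1)** If $F=P-Q$ is differentiable at $x$, then $e(x,F'(x))\leqslant\operatorname{Lip}Q$.

Conversely, let $e(x,A)=\varepsilon$, and take $R$ from Lemma 1(b) with $K=\{x\}$. Choose a smooth $\psi\colon[0,\infty)\to[0,1]$ with sufficiently small support, equal to 1 near $0$, and with $t|\psi'(t)|\leqslant\eta$. Then $Q(y)=\psi(\|y-x\|)(R(y)-R(x))$ is $(1+\eta)(\varepsilon+\eta)$-Lipschitz on $E_1$, and $P-Q$ is differentiable at $x$.

**(2)** For maps on $E_1$ put

$$\|Q\|_*=\sup\|Q\|+\sup_{y\neq z}\frac{\|Q(y)-Q(z)\|}{w_1(\|y-z\|)}.$$

Since $w_1(t)/t\to\infty$, maps with a common Lipschitz bound which tend to zero uniformly also tend to zero in this norm. Multiplication by a smooth compactly supported function is bounded in it.

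Call an open set $V\subset E_3$ *good* if $P-Q$ is differentiable on $V$ for maps $Q$ with arbitrarily small $\|Q\|_*$. Let $G$ be the union of the good sets. Take a smooth locally finite partition of unity $\{\psi_i\}_{i\geqslant1}$ on $G$, with each support compact and contained in a good set. Given $\gamma>0$, choose corresponding maps $Q_i$ with $\|\psi_iQ_i\|_*\leqslant2^{-i}\gamma$ and

$$\|\psi_i(y)Q_i(y)\|\leqslant2^{-i}\operatorname{dist}(y,E_1\setminus G)^2. \tag{2.7}$$

Then $Q_G=\sum\psi_iQ_i$ satisfies $\|Q_G\|_*\leqslant\gamma$ and has derivative zero off $G$. Moreover $P-Q_G=\sum\psi_i(P-Q_i)$ is differentiable on $G$. It remains to show that $G=E_3$.

Otherwise, apply Lemma 2(a),(c) and Lemma 1(a) to $K=E_3\setminus G$. We obtain a ball $B$ meeting $K$, and maps $Q_K$ with arbitrarily small $\|Q_K\|_*$, differentiable off $K$, such that $P-Q_K$ is differentiable at each point of $K\cap B$. Then $P-Q_K-Q_G$ is differentiable on $B$. So $B$ is good, a contradiction.

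**(3)** Let $S$ be one of the layers. It is relatively closed in an open set $G\subset E_3$. Take a smooth locally finite partition of unity $\{\psi_i\}_{i\geqslant 1}$ on $G$ with compact supports. Apply Lemma 1(a) to each compact set $S\cap\operatorname{supp}\psi_i$, taking $Q_i=0$ if it is empty. We may choose $Q_i$ so small that (2.7) holds and $\sup\|Q_i\|\,\sup\|\psi_i'\|\leqslant2^{-i}\eta$.

The map $Q_S=\sum\psi_iQ_i$ is differentiable off $S$ and is $(2\varepsilon+2\eta)$-Lipschitz. Also $P-Q_S$ is differentiable at each point of $S$. Since the layers are disjoint, $P-\sum_SQ_S$ is differentiable everywhere. Let $\eta\to0$.

**(4)** If $P=F+Q$ with $F$ differentiable, then $F'$ is of the first Baire class and $e(x,F'(x))\leqslant\operatorname{Lip}Q$. By Lemma 2(a),(b), it therefore suffices to show that $H(\lambda_0)$ implies $d(P)\leqslant\lambda$ for every $\lambda>\lambda_0$.

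Now call an open interval *good* if $P-Q$ is differentiable on it for some $\lambda$-Lipschitz $Q$. We first show that an interval covered by good intervals $J_i$, with maps $Q_i$, is good. Take a subordinate smooth locally finite partition of unity $\{\psi_i\}$, and let $Q$ be a primitive of $\sum\psi_iQ_i'$. Then $Q$ is $\lambda$-Lipschitz. On $J_j$, the difference $Q-Q_j$ is locally a finite sum of functions

$$\psi_i(Q_i-Q_j)-\int\psi_i'(Q_i-Q_j).$$

These are differentiable, because $Q_i-Q_j$ is differentiable on $J_i\cap J_j$.

Let $K$ be the set of points of $E_3$ lying in no good interval, and suppose that $K\ne\emptyset$. Lemmas 2(c) and 1(b) give an open interval $J$ meeting $K$, and a $\lambda$-Lipschitz $R$ on $J$, such that $P-R$ is differentiable at each point of $K\cap J$. Each component $I$ of $J\setminus K$ is good, with a map $Q_I$. Define a bounded measurable function $g$ by $g=Q_I'-R'$ almost everywhere on each $I$, and $g=0$ elsewhere. Let $Z\subset J\setminus K$ be a null $G_\delta$ set containing all points of $J\setminus K$ which are not Lebesgue points of $g$.

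We use Zahorski's lemma ([12]; see [3, Chapter II]): *if an $F_\sigma$ set $M\subset\mathbb R$ has density one at each of its points, then some approximately continuous function $\zeta\colon\mathbb R\to[0,1]$ is positive exactly on $M$.* Apply it to $M=\mathbb R\setminus Z$, and put

$$h(x)=\frac{\operatorname{dist}(x,K)}{\operatorname{dist}(x,K)+\zeta(x)},\qquad Q=R+\int hg\qquad\text{on }J.$$

The function $h$ takes values in $[0,1]$, equals 0 on $K$ and equals 1 on $Z$. It is approximately continuous, so every point is a Lebesgue point of $h$. Almost everywhere, $Q'$ is either $R'$ or a convex combination of $R'$ and some $Q_I'$. Hence $Q$ is $\lambda$-Lipschitz.

At points of $K\cap J$ the function $\int hg$ has derivative zero, so $P-Q$ is differentiable there. On a component $I$, the difference $Q_I-Q$ is a primitive of $(1-h)g$. This primitive has derivative zero on $Z$. It is also differentiable on $I\setminus Z$, whose points are Lebesgue points of both bounded factors. Thus $P-Q$ is differentiable on $J$, contradicting $K\cap J\neq\emptyset$. So $K$ is empty and $E_3$ is good.

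**(5)** Here and below it suffices to construct real functions. We multiply them by a unit vector of $E_2$, and apply a norming functional to any splitting.

Let $C$ be the Cantor set. Choose distinct gaps $G_j=(a_j,a_j+l_j)$, $j\geqslant1$, so that the $a_j$ with even $j$ and those with odd $j$ are both dense in $C$. Choose $t_j>0$ with $t_j\leqslant4^{-j}|a_i-a_j|^2$ for all $i<j$. Put $u(x)=(-1)^j$ if $j$ is the largest index with $|x-a_j|\leqslant t_j$, and $u(x)=0$ if there is no such index. Then $P_0=\int u$ is 1-Lipschitz.

If $j>i$ and $[a_j-t_j,a_j+t_j]$ meets $U(a_i,r)$, then $|a_i-a_j|\leqslant2r$, so $t_j\leqslant4^{1-j}r^2$. For small $r$, therefore, $u=(-1)^i$ on $U(a_i,r)$ outside a set of measure $O(r^2)$. This gives $P_0'(a_i)=(-1)^i$.

For $m\geqslant1$ let $W_{j,m}=a_j+l_j4^{-m}[1,1+1/j]$. These intervals lie in the left half of $G_j$. Let $v_j$ be a function with values in $[0,2]$ which is smooth on $G_j$, vanishes off $\bigcup_mW_{j,m}$, and equals 2 on the middle third of each $W_{j,m}$. Put

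$$P=P_0+\int\sum_j(-1)^jv_j.$$

Then $\operatorname{Lip}P\leqslant3$.

Let $x\in C$. If $G_j\cap U(x,r)$ is nonempty, it is an interval adjoining an end of $G_j$. The intervals $W_{j,m}$ occupy at most the fraction $2/j$ of it. For each fixed $j$ with $a_j\ne x$, they miss $U(x,r)$ when $r$ is small. Therefore

$$\int_{U(x,r)}\sum_{j:\,a_j\ne x}v_j=o(r).$$

It follows that $P-P_0$ is differentiable at every point other than the $a_j$. At $a_j$, the function $P-(-1)^j\int v_j$ has derivative $(-1)^j$. So subtracting the 1-Lipschitz function $(-1)^j\int(v_j-1)$ makes $P$ differentiable there. Hence $e(P)\leqslant1$.

Now let $P=F+Q$ with $F$ differentiable. As $m\to\infty$, the slope of $P$ on the middle third of $W_{j,m}$ tends to $3(-1)^j$, while that of $F$ tends to $F'(a_j)$. Thus $|F'(a_j)-3(-1)^j|\leqslant\operatorname{Lip}Q$. At a point of continuity $x$ of $F'|_C$, both $|F'(x)-3|$ and $|F'(x)+3|$ are at most $\operatorname{Lip}Q$. So $\operatorname{Lip}Q\geqslant3$.

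**(6)** By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $e_1,e_2\in E_1$ with biorthogonal functionals $\xi_1,\xi_2$ of norm one. Composition with $(\xi_1,\xi_2)$ transfers a function from $\mathbb R^2$ to $E_1$, and preserves the upper bounds for Lipschitz constants, for layers and for $e$. A splitting on $E_1$ with $\operatorname{Lip}Q=L$ restricts to a planar splitting in which $Q$ is $L$-Lipschitz on horizontal and vertical lines. So we may work in the plane, using only such lines for lower bounds.

Let $f=f_{k,t}$ and $p(x,y)=f(x,y)-f(x,y+2t)$. The two terms have disjoint supports. So $\operatorname{Lip}p\leqslant2k+\eta$, and $p$ is smooth outside $k$ disjoint $(1+2\eta)$-layers.

Suppose that $p=F+Q$ as above, and put

$$\sigma=F(1,0)-F(0,0),\qquad\sigma'=F(1,-2t)-F(0,-2t).$$

The mean value theorem and Lemma 3(c), applied on the two base segments, give $L\geqslant2k-\sigma$ and $L\geqslant2k+\sigma'$. On both segments $F=-Q$, so $|\sigma-\sigma'|\leqslant4tL$. Hence $L\geqslant2k/(1+2t)$. Take $P=p/(1+2\eta)$ with $\eta$ and $t$ small.

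**(7)** Let $\eta=1/2$, $\ z_k=(2^{-k},0)$ and

$$P(z)=\frac12\sum_{k\geqslant1}8^{-k}f_{k,1}\big(8^k(z-z_k)\big).$$

The supports are disjoint and accumulate only at $0$, where $P(z)=O(\|z\|^3)$. So $e(P)\leqslant1$. By (2.6), a splitting on a neighbourhood of $z_k$ has $\operatorname{Lip}Q\geqslant k/2$. Since $z_k\to0$, the theorem is proved. □

We conclude by returning to the iteration (1.1). For an equation $P(z)=c$ in $\mathbb R^2$ with the maximum norm, apply (1.1) to $P-c$ with Steffensen's choice

$$A(z)e_i=\frac{P(z+he_i)-P(z)}{h},\qquad h=\|P(z)-c\|,\quad i=1,2, \tag{2.8}$$

stopping if $h=0$.

**COROLLARY.** *For each integer $k\geqslant25$ there is a bijection $P$ of $\mathbb R^2$, with $\operatorname{Lip}P\leqslant4$ and $\operatorname{Lip}P^{-1}\leqslant2$, such that:*

(a) *for every $c$, the iteration given by (2.8) converges locally to $P^{-1}(c)$, with asymptotic error ratio at most $18/k$;*

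(b) *every splitting of $P$ on a neighbourhood of $0$ has $\operatorname{Lip}Q\geqslant1$.*

PROOF: Take $\eta=1/2$ and $P(x,y)=(x+f_{k,1}(x,y)/k,\ y)$. Statement (b) follows from (2.6).

By Lemma 3(a), each increment $P(z)-P(z')$ equals $M(z-z')$ for a matrix

$$M=\begin{pmatrix}1+a&b\\0&1\end{pmatrix},\qquad-\frac1{2k}\leqslant a\leqslant2,\quad|b|\leqslant\frac1{2k}.$$

Such matrices satisfy $\|M\|\leqslant4$ and $\|M^{-1}\|\leqslant2$. Also $P$ maps each horizontal line onto itself. This gives bijectivity and the Lipschitz bounds.

Let $z^*=P^{-1}(c)$. By Lemma 3(b), one of these matrices satisfies $e(z^*,M)\leqslant2/k$. If $t=\|z-z^*\|$, then $t/2\leqslant h\leqslant4t$. Hence $\|A(z)-M\|\leqslant4/k+o(1)$ as $t\to0$, and Banach's lemma gives $\|A(z)^{-1}\|\leqslant3$ for small $t$. The error of the next iterate is

$$A(z)^{-1}\Big[(A(z)-M)(z-z^*)-\big(P(z)-P(z^*)-M(z-z^*)\big)\Big],$$

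whose norm is at most $(18/k+o(1))t$. □

The lower bounds above remain valid under any further smoothness requirement on $F$, such as those in [1, 4, 11]. Parts (2)–(4) supply a differentiable $F$ only, and make no claim that it meets those requirements.
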